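\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[sort]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\ERad}{\widehat{\mathfrak{R}}_n}

\title{Sharp Rademacher Bounds for Time Series Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the ordinary Rademacher complexity of a dependent sample
controls the gap between conditional risk and training error. Neither
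stationarity nor mixing is assumed. Dependence enters through one number $b$,
which bounds the information that a stretch of the series passes on to its
later state, and which is at most logarithmic in the number of states. For
bounded losses with Rademacher complexity $r$, the worst expected gap is, up to
universal constants, $\min\{1,rl(b+l)\}$, where $l=\log_2(2+1/(br))$. Low
complexity therefore guarantees generalization exactly when $br$ is small. We
also prove a high-probability bound using the empirical complexity. These
results correct a bound of McDonald and Shalizi, which has no dependence term
and fails as stated.
\end{abstract}

\section{Introduction}

A risk bound says how far the training error of a fitted model can be trusted.
For independent data, the expected worst-case gap between risk and training
error over a loss class $\Hc$ is at most its Rademacher complexity $\Rad(\Hc)$
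\citep{BM}. This holds for every class, adapts to the distribution of the data,
and can be estimated from the sample. Extensions to time series give up some of
these advantages. Blocking arguments need a rate at which the process forgets
its past \citep{Yu,MR}. Sequential complexities need no such rate
\citep{RST15,KM15}, but they involve trees of trajectories that were never
observed, and they can be vacuous even for thresholds on the line.

\citet{MS} proposed that the classical inequality holds unchanged for every
stationary ergodic sequence. A two-state Markov chain shows that it does not
(\S\ref{sec:risk}). Their argument really concerns the \emph{conditional} risk,
in which each loss is averaged given the past, but we will see that their
inequality fails for this risk too, by an unbounded factor. Their question
remains: what does the Rademacher complexity of the observed path guarantee in
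the absence of mixing?

We answer it in terms of a memory coefficient $b$. Mixing limits how \emph{long}
a process remembers, whereas $b$ limits how \emph{much}. A chain with $K\ge2$
states has $b\le\lceil\log K\rceil$ whatever its transition probabilities, and a
Gaussian random walk in $\mathbb{R}^p$ has $b=O(p)$. Put
\begin{equation}\label{eq:psi}
\Psi(b,r)=r\,l\,(b+l),\qquad l=\log_2\left(2+\frac1{br}\right).
\end{equation}
We prove that the expected gap is $O(\Psi(b,r))$ for every bounded class with
$\Rad(\Hc)\le r$, and that stationary ergodic chains attain this order,
logarithms included. To our knowledge, no earlier bound in terms of the ordinary
empirical complexity covers arbitrary classes and all $K$-state chains at a
price logarithmic in $K$.

\S\ref{sec:prelim} defines memory, complexity and risk. \S\ref{sec:bounds}
presents the main bound, its empirical version and the matching lower bound.
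\S\ref{sec:disc} compares them with earlier work and gives examples. Supporting
proofs are in the Appendix.

\section{Time Series, Memory, and Complexity}\label{sec:prelim}

Our bounds combine a property of the source with a property of the model
class. We take these in turn and then specify the risk.

\paragraph{Notation} Random variables take values in standard Borel spaces. We
abbreviate $(Z_i,\dots,Z_j)$ to $Z_i^j$ and use $\Law(\cdot\mid\cdot)$ for
conditional laws. A signed measure $\mu$ has variation measure $|\mu|$ and total
variation $\|\mu\|$, and $\mu f=\int f\,d\mu$. The letters $c,C$ denote positive
universal constants.

\subsection{States and Memory}

The data are $Z_1^n$. When a series $\mathbf Y$ is forecast from its last $d$
values, $Z_t=Y_{t-d}^t$.

\begin{definition}[States]
The variables $S_0^n$ are \textbf{states} for the data if, with $X_t=(Z_t,S_t)$
and $\F_t=\sigma(S_0,X_1^t)$, we have
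$\Law(X_t\mid\F_{t-1})=\Law(X_t\mid S_{t-1})$ for $1\le t\le n$.
\end{definition}

States always exist, since $S_t$ may be the whole history. They need not be
observed, and their dynamics may change with time.

\begin{definition}[Memory]\label{def:memory}
Let $b\ge1$ be an integer. The process has \textbf{memory at most $b$} if,
whenever $s\ge0$, $k\ge b$ and $s+2k\le n$, the likelihood ratio
\[
G_{s,k}=\frac{d\Law(S_{s+2k}\mid S_{s+k})}{d\Law(S_{s+2k}\mid S_s)}(S_{s+2k})
\]
exists almost surely and satisfies $\E G_{s,k}\le e^b$.
\end{definition}

The quantity $\log\E G_{s,k}$ is a conditional R\'enyi information, related to
the predictive information of \citet{BNT}. It measures what $k$ steps of the
process reveal about the state another $k$ steps later, beyond what was known at
the start. It need not decay as $k$ grows. Every process satisfies the
definition for some $b\le n$, and independent data satisfy it with $b=1$ and
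constant states.

\subsection{Rademacher Complexity}

Let $\Hc$ be a nonempty countable class of sequences $h=(h_1,\dots,h_n)$ of
measurable functions with values in $[0,1]$. For a forecaster $g$ and a loss
$\ell$, take $h_t(Z_t)=\ell(Y_t,g_t(Y_{t-d}^{t-1}))$. Countability serves only
to ensure measurability.

\begin{definition}[Rademacher Complexity]
With independent uniform signs $\xi_t$, independent of the data, the
\textbf{empirical} and \textbf{expected Rademacher complexities} are
\[
\ERad(\Hc)=\E_\xi\sup_{h\in\Hc}\frac2n\sum_{t=1}^n\xi_th_t(Z_t),
\qquad \Rad(\Hc)=\E\,\ERad(\Hc).
\]
\end{definition}

These are the complexities used by \citet{MS}. They do not involve the states.

\subsection{Forecast Risk}\label{sec:risk}

\begin{definition}[Risks]
The \textbf{training error}, \textbf{conditional risk} and \textbf{marginal
risk} of $h$ are
\[
\widehat R_n(h)=\frac1n\sum_{t=1}^nh_t(Z_t),\qquad
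R_n^c(h)=\frac1n\sum_{t=1}^n\E[h_t(Z_t)\mid\F_{t-1}],\qquad
R_n(h)=\E\widehat R_n(h).
\]
We set $\Gamma_n^\pm=\sup_h\pm\{R_n^c(h)-\widehat R_n(h)\}$ and
$\Gamma_n=\sup_h\{R_n(h)-\widehat R_n(h)\}$.
\end{definition}

The conditional risk is the loss a forecaster would incur on fresh outcomes in
the situations that actually arose. It is the usual target of bounds without
mixing \citep{RST15}. If the states are functions of the observed past, it is
the time average of the one-step forecasting risk.

The main theorem of \citet{MS} asserts that $\E\Gamma_n\le\Rad(\Hc)$ for
stationary ergodic data. For a counterexample, let $\mathbf Y$ be the stationary
chain on $\{0,1\}$ that switches with probability $1/(2n)$, and use the two
constant forecasts with zero-one loss. Both have marginal risk $1/2$. With
probability at least $1/2$ there is no switch, and then one of them has training
error zero. Since $\Gamma_n\ge0$ here, $\E\Gamma_n\ge1/4$. However,
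$\Rad(\Hc)=n^{-1}\E|\sum_t\xi_t|\le n^{-1/2}$. The proof in \citet{MS} goes wrong
in averaging the tangent sequence given the data, which yields $R_n^c$ rather
than $R_n$.

\section{Risk Bounds}\label{sec:bounds}

We first bound $\E\Gamma_n^\pm$, which also identifies the term missing from the
claim about $\Gamma_n$. We then give a bound computable from one trajectory and
show that the order of the main bound is optimal.

\subsection{Expected Rademacher Bounds}

\begin{theorem}\label{thm:main}
If the process has memory at most $b$, then for either sign and every integer
$J\ge1$,
\[
\E\Gamma_n^\pm\le212\,J(b+J)\,\Rad(\Hc)+11\cdot2^{-J/2}.
\]
In particular, $\E\Gamma_n^\pm\le C\Psi(b,r)$ for every $r>0$ with
$\Rad(\Hc)\le r$.
\end{theorem}

Once the states at a set of times are fixed, the intervening segments are
exactly independent, however slowly the process mixes. Fixing a future state
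biases the transitions leading to it, so we move that state away through dyadic
distances and symmetrize each change in the bias. The main difficulty is that
the conditional risk involves outcomes that did not occur, about which the
observed complexity appears to say nothing. We split each bias into a
reweighting of observed losses and a measure on unobserved outcomes. The memory
controls the size of both parts (Lem.~\ref{lem:energy}). A draw from the second
part can then be exchanged for an observed value at a suitably chosen random
time (Lem.~\ref{lem:select}). The lemmas are stated in \S\ref{sec:tools}.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Fix an integer $y\ge1$ and put $m=b+y$ and $\lambda=90m$. Regard $h_t$ as a
function of $X_t$, let $X_t$ be constant for $t>n$, and write
$P_t=\Law(X_t\mid\F_{t-1})$.

\emph{Step 1: decomposition.} For $1\le j\le J$ let $k=2^{j-1}m$. The
\emph{blocks} of level $j$ are the nonempty sets
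$B=(s,s+k]\cap\{1,\dots,n\}$ with $s\in\{0,k,2k,\dots\}$. Such a block has
\emph{horizon} $v=s+2k$ and \emph{window} $X_{s+1}^v$. For $t\in B$ define
\[
Q_t^j=\Law(X_t\mid\F_{t-1},S_v),\qquad L_t^j=dQ_t^j/dP_t .
\]
These depend only on $(S_{t-1},S_v)$. The density exists by
Lem.~\ref{lem:energy} if $v\le n$, and equals one if $v>n$. With
$u(x)=(x-1)/\max(x,1)$, set
\[
u_t^j=u(L_t^j(X_t)),\qquad \nu_t^j=(1-L_t^j)_+^2\,P_t .
\]
At level zero set $Q_t^0=\delta_{X_t}$, $u_t^0=1$ and $\nu_t^0=P_t$. For all
$j\ge0$ define a signed measure and its \emph{energy} by
\[
A_t^j=u_t^j\delta_{X_t}-\nu_t^j,\qquad V_t^j=(u_t^j)^2+\|\nu_t^j\|.
\]
Since $|u_t^j|\le1$ and $\|\nu_t^j\|\le1$,
\begin{equation}\label{eq:size}
-2\le A_t^jh_t\le1,\qquad |A_t^jh_t|\le(2V_t^j)^{1/2}.
\end{equation}
For a block $B$ of level $j$, write $w_t=u_t^{j-1}-u_t^j$ and
$\mu_t=\nu_t^j-\nu_t^{j-1}$, and let
\[
U_B(h)=\sum_{t\in B}(A_t^{j-1}-A_t^j)h_t
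=\sum_{t\in B}w_th_t(X_t)+\sum_{t\in B}\mu_th_t .
\]
Summing over the blocks of all $J$ levels telescopes to
\begin{equation}\label{eq:telescope}
n\{\widehat R_n(h)-R_n^c(h)\}=\sum_BU_B(h)+\sum_{t=1}^nA_t^Jh_t .
\end{equation}

\emph{Step 2: centering.} Fix a block $B$ of level $j$ with horizon $v$, and let
$\K_t=\F_t\vee\sigma(S_v)$. The identity $xu(x)-(1-x)_+^2=x-1$ gives
$\E[A_t^j\mid\K_{t-1}]=Q_t^j-P_t$ for $t\in B$. We claim that also
\[
\E[A_t^{j-1}\mid\K_{t-1}]=Q_t^j-P_t,\qquad \E[Q_t^{j-1}\mid\K_{t-1}]=Q_t^j .
\]
For $j=1$ this is immediate. For $j\ge2$, the horizon $v'$ of $t$ at level $j-1$
satisfies $t\le v'\le v$. The Markov property then gives
$\Law(X_t\mid\K_{t-1},S_{v'})=Q_t^{j-1}$, so
$\E[A_t^{j-1}\mid\K_{t-1},S_{v'}]=Q_t^{j-1}-P_t$. Averaging over $S_{v'}$ proves
the claim.

Since $0\le1-(1-x)_+^2\le2x$, we have $0\le P_t-\nu_t^i\le2Q_t^i$ at every level
$i$. Hence $|\mu_t|\le2Q_t^{j-1}+2Q_t^j$, and we conclude that
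\begin{equation}\label{eq:center}
\E[U_B(h)\mid S_s,S_v]=0,\qquad \E\big[\,|\mu_t|\;\big|\;\K_{t-1}\big]\le4Q_t^j .
\end{equation}

\emph{Step 3: truncation and symmetrization.} Let
$W_B=\sum_{t\in B}(V_t^{j-1}+V_t^j)$ and $I_B=\mathbf 1\{W_B\le\lambda\}$. For
$j\ge2$, $W_B$ is the total energy of $B$ and of at most two blocks of level
$j-1$. Each of these has energy zero or is covered by Lem.~\ref{lem:energy}, so
H\"older's inequality gives $\E e^{W_B/90}\le e^{b/3}$. For $j=1$ we have
$W_B\le2m+\sum_{t\in B}V_t^1$ and use the lemma directly. In both cases Markov's
inequality gives
\begin{equation}\label{eq:bad}
\P(I_B=0)\le e^{b/3-m}\le e^{-y}.
\end{equation}
By \eqref{eq:size}, we always have $|U_B(h)|\le3|B|$. When $I_B=1$,
\begin{equation}\label{eq:good}
\sum_{t\in B}w_t^2\le2\lambda,\qquad\sum_{t\in B}\|\mu_t\|\le\lambda,\qquad
|U_B(h)|\le2\sqrt{\lambda|B|}.
\end{equation}

Split each level into two \emph{families} according to the parity of $s/k$. Fix
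one family; until Step 5, sums over $B$ range over it. Let $\G$ be generated by
the states $S_s,S_v$ of its blocks. Their windows occupy disjoint times. By the
Markov property they are independent given $\G$, each with its conditional law
given $(S_s,S_v)$. The quantities $w_t,\mu_t,I_B$ attached to $B$ are functions
of $S_s$ and its window. So \eqref{eq:center} gives
$\sup_h\pm\sum_BU_B(h)\le D+N$, where
\[
D=\sup_h\pm\sum_B\big\{I_BU_B(h)-\E[I_BU_B(h)\mid\G]\big\},\qquad
N=3\sum_B|B|\big\{1-I_B+\E[1-I_B\mid\G]\big\}.
\]
Classical symmetrization, with one independent sign $\xi_B$ per block, yields
\begin{equation}\label{eq:sym}
\E[D\mid\G]\le2\,\E\Big[\sup_h\sum_B\xi_BI_B\sum_{t\in B}w_th_t(X_t)
+\sup_h\sum_B\xi_BI_B\sum_{t\in B}\mu_th_t\;\Big|\;\G\Big].
\end{equation}

\emph{Step 4: returning to the observed path.} Let $\Lambda=\lambda+4$. Given
$\F_n$, and independently for each $B$, draw a time and a value
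$(\tau_B',X_B')$ with
$\P(\tau_B'=t,X_B'\in\cdot\mid\F_n)=I_B|\mu_t|/\Lambda$. Assign the remaining
probability to a null outcome at which every $h$ vanishes. Up to the sign of
$\mu_{\tau_B'}$ at $X_B'$, which $\xi_B$ absorbs, $\Lambda h_{\tau_B'}(X_B')$ is
an unbiased estimate of $I_B\sum_t\mu_th_t$. By Jensen's inequality, the second
supremum in \eqref{eq:sym} has conditional mean at most that of
\[
\Lambda\sup_h\sum_B\xi_Bh_{\tau_B'}(X_B').
\]

Given $\G$, the law of $X_t$ given the earlier part of its window is $Q_t^j$ for
$t\in B$. By \eqref{eq:center} and \eqref{eq:good}, Lem.~\ref{lem:select} applies
to each window, with measures $I_B\mu_t$ for $t\in B$ and zero measures
afterwards. It supplies weights $\theta_t$. Given $\F_n$, independently draw
$\tau_B=t$ with probability $\theta_t$, again completing with the null outcome.
Given $\G$, the pair $(\tau_B,X_{\tau_B})$ has the same law as
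$(\tau_B',X_B')$, and each collection is independent across blocks. Therefore
\begin{equation}\label{eq:compare}
\E[D\mid\G]\le2\,\E[\Phi\mid\G],
\end{equation}
where
\[
\Phi=\E\Big[\sup_h\sum_B\xi_BI_B\sum_{t\in B}w_th_t(X_t)
+\Lambda\sup_h\sum_B\xi_Bh_{\tau_B}(X_{\tau_B})\;\Big|\;\F_n\Big].
\]
Only observed losses appear in $\Phi$. By Jensen's inequality, deleting
coordinates cannot increase an unnormalized Rademacher average. Applying
Lem.~\ref{lem:maurer} and \eqref{eq:good} to the first term, and using $m\ge2$,
we obtain the pathwise bound
\begin{equation}\label{eq:path}
\Phi\le(2\sqrt\lambda+\Lambda)\,\frac n2\,\ERad(\Hc)\le53\,mn\,\ERad(\Hc).
\end{equation}

\emph{Step 5: summation.} At most $n/(2^{J-1}m)$ blocks of level $J$ have horizon
at most $n$, and the others have energy zero. Let $\bar V$ be the average energy
of the former, or zero if there are none. Lem.~\ref{lem:energy} and convexity
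give $\E e^{\bar V/30}\le e^{b/3}$, and so $\E\bar V\le10b$. Bounding the last
sum in \eqref{eq:telescope} by \eqref{eq:size} and Cauchy--Schwarz gives
\begin{equation}\label{eq:total}
\Gamma_n^\pm\le\frac1n\sum D+\frac1n\sum N+2^{1-J/2}\sqrt{\bar V/m},
\end{equation}
with sums over the $2J$ families. By \eqref{eq:bad}, $\E\sum N\le6Jne^{-y}$.
With \eqref{eq:compare} and \eqref{eq:path}, it follows that
\[
\E\Gamma_n^\pm\le212\,Jm\,\Rad(\Hc)+6Je^{-y}+7\cdot2^{-J/2}.
\]
Take $y=J$ and note that $6Je^{-J}\le4\cdot2^{-J/2}$. For the final assertion
take $J=\lceil2l\rceil\le3l$, so that $2^{-J/2}\le br\le\Psi(b,r)$.
\end{proof}

To return to the marginal risk, let $\Delta_n=\sup_h\{R_n(h)-R_n^c(h)\}$. This
measures how unrepresentative the situations encountered were, much like the
discrepancy of \citet{KM15}. Since $\Gamma_n\le\Delta_n+\Gamma_n^+$ and
$\Delta_n\le\Gamma_n+\Gamma_n^-$, it is both a sufficient and an unavoidable
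correction.

\begin{corollary}
If the memory is at most $b$ and $\Rad(\Hc)\le r$, then
$|\E\Gamma_n-\E\Delta_n|\le C\Psi(b,r)$.
\end{corollary}

\subsection{Empirical Rademacher Bounds}

Without mixing, $\ERad(\Hc)$ need not be close to its mean, so it cannot simply
be substituted into Thm.~\ref{thm:main}. However, the intermediate quantity
$\Phi$ does concentrate given $\G$, and \eqref{eq:path} holds path by path. This
is enough.

\begin{theorem}\label{thm:emp}
Suppose the memory is at most $b$. Fix a sign and $\delta\in(0,1)$, and put
$y_J=3J+\lceil\log(1/\delta)\rceil$ and $m_J=b+y_J$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:emp}
\Gamma_n^\pm\le\min_{J\ge1}\left\{212\,Jm_J\,\ERad(\Hc)
+392\,J\sqrt{\frac{m_Jy_J}{n}}+12\cdot2^{-J/2}\right\}.
\end{equation}
In particular, with probability at least $1-\delta$, every $h\in\Hc$ satisfies
\[
R_n^c(h)\le\widehat R_n(h)
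+C\,\Psi\big(b+\lceil\log(1/\delta)\rceil,\ \ERad(\Hc)+n^{-1/2}\big).
\]
\end{theorem}

Evaluating \eqref{eq:emp} takes only the observed losses and an upper bound on
the memory. The numerical constants are generous.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $b\ge1$ be an integer and $12/n\le r\le1$. There are a stationary ergodic
finite-state Markov chain $Z_t=S_t=Y_t$ with memory at most $b$, and a finite
class of time-invariant $\{0,1\}$-valued losses, such that
\[
\Rad(\Hc)\le r\qquad\text{and}\qquad\E\Gamma_n^+\ge c\min\{1,\Psi(b,r)\}.
\]
\end{theorem}

Throughout this range, then, the supremum of $\E\Gamma_n^+$ over all processes
with memory at most $b$ and all classes with complexity at most $r$ has order
exactly $\min\{1,\Psi(b,r)\}$. It tends to zero if and only if $br\to0$.
Assuming stationarity and ergodicity does not improve this order.

\subsection{Necessary Inequalities}\label{sec:tools}

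The first lemma converts information into energy. Its proof uses a variant of
the Hellinger supermartingale \citep[Ch.~IV]{JS}.

\begin{lemma}\label{lem:energy}
Suppose the memory is at most $b$, $k\ge b$ and $v=s+2k\le n$. For
$s<t\le s+k$, the law $Q_t=\Law(X_t\mid\F_{t-1},S_v)$ almost surely has a density
$L_t$ with respect to $P_t=\Law(X_t\mid\F_{t-1})$. With
$u(x)=(x-1)/\max(x,1)$,
\[
V=\sum_{t=s+1}^{s+k}\Big\{u(L_t(X_t))^2+\int(1-L_t)_+^2\,dP_t\Big\}
\qquad\text{satisfies}\qquad\E e^{V/30}\le e^{b/3}.
\]
\end{lemma}

The second exchanges unobserved outcomes for observed ones. Its backward
recursion is a probabilistic form of the passage from Carleson to sparse
coefficients in harmonic analysis \citep[see][]{Han}.

\begin{lemma}\label{lem:select}
Let $X_1^k$ have natural filtration $(\mathcal E_t)$ and conditional laws
$Q_t=\Law(X_t\mid\mathcal E_{t-1})$. Let $\mu_1,\dots,\mu_k$ be signed measures
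depending measurably on $X_1^k$, with $\sum_t\|\mu_t\|\le\lambda$ and
$\E[\,|\mu_t|\mid\mathcal E_{t-1}]\le4Q_t$. Then there are functions
$\theta_t\ge0$ of $X_1^k$ with $\sum_t\theta_t\le1$ such that, for every $t$ and
bounded measurable $\phi$,
\[
\E[\theta_t\phi(X_t)]=\E[\,|\mu_t|\phi\,]/(\lambda+4).
\]
\end{lemma}

The third is the linear case of the vector contraction inequality.

\begin{lemma}[\citealp{Mau}]\label{lem:maurer}
Let $\mathcal T\subset\mathbb R^n$ be bounded and countable, and let $B$ range
over disjoint subsets of $\{1,\dots,n\}$. If $\sum_{t\in B}w_t^2\le M^2$ for each
$B$, then
\[
\E\sup_{x\in\mathcal T}\sum_B\xi_B\sum_{t\in B}w_tx_t
\le\sqrt2\,M\,\E\sup_{x\in\mathcal T}\sum_B\sum_{t\in B}\xi_tx_t .
\]
\end{lemma}

\section{Discussion}\label{sec:disc}

We now place the results among earlier bounds and compute the memory of some
familiar processes.

\subsection{Relationship with Existing Work}

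Table~\ref{tab} summarizes the closest approaches.

\begin{table}[t]
\caption{Bounds for dependent data. The third and fourth rows concern online
regret.}\label{tab}
\centering\small
\begin{tabular}{llll}
\hline
Assumption & Reference & Complexity & Price of dependence\\
\hline
$\beta$-mixing & \citet{MR} & Block Rademacher & Mixing coefficients\\
None & \citet{RST15} & Sequential & Larger complexity\\
UMD class & \citet{FRS} & Empirical Rademacher & UMD constant\\
Densities $\le K$ & \citet{BDGR} & Worst-case shattering & $\log^{3/2}(n)\log(nK)$\\
Memory $\le b$ & This paper & Empirical Rademacher & $r$ becomes $\Psi(b,r)$\\
\hline
\end{tabular}
\end{table}

Bounds based on mixing \citep{Yu,MR,KM17}, regeneration \citep{BP} or a spectral
gap \citep{Rao} control deviations from marginal expectations. They must
deteriorate as the process slows, by the example of \S\ref{sec:risk}. Our results
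show that, at a given memory, only $\Delta_n$ suffers this deterioration. We
borrow the use of alternating blocks from this literature. Recursion over dyadic
intervals joined by a small state also underlies the pseudorandom generator of
\citet{Nis}.

\citet{RST11,RST15} and \citet{KM15} treat arbitrary processes through sequential
complexities. Distribution-dependent versions of these exist, but computing them
requires the law of the process off the observed path. The worst-case sequential
complexity of thresholds on $[0,1]$ does not decay at all. Their empirical
complexity is $O(n^{-1/2})$, so Thm.~\ref{thm:emp} gives $O(n^{-1/2}\log^2n)$ for
fixed $b$ and $\delta$. \citet{FRS} obtain the ordinary empirical complexity for
arbitrary sequences by restricting the class: its geometry must support
unconditional martingale difference (UMD) inequalities. We constrain the source
instead and allow every bounded class. \citet{BD} decouple Markov chains without
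mixing, but their comparison concerns variances rather than suprema.

Smoothed online learning assumes that conditional densities are at most $K$
relative to a base measure \citep{HRS,BDGR}, a condition since generalized by
\citet{BSR}. It needs no Markov structure. For general classes, \citet{BDGR}
obtain logarithmic dependence on $K$ using worst-case shattering dimensions, and
polynomial dependence using the Rademacher complexity under the base measure.
For Markov sources we obtain logarithmic dependence with the complexity of the
sample itself, even when those dimensions are infinite. For a class of known VC
dimension, the smoothed bounds can be smaller than ours. Our optimality claim
concerns bounds in terms of $b$ and $r$.

\subsection{Examples and Algorithms}

\begin{proposition}\label{prop:examples}
Let $d\ge1$ and $Z_t=Y_{t-d}^t$.
\begin{enumerate}
\item Suppose $\mathbf Y$ is Markov of order $d$, with transition densities at
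most $K$ relative to a probability measure. This includes every such chain on
$K$ symbols. With $S_t=Y_{t-d+1}^t$, the memory is at most
$\lceil d\max(1,\log K)\rceil$.
\item Suppose $\mathbf Y$ is a hidden Markov process with $K$ hidden states and
arbitrary emissions. With $S_t$ consisting of the hidden state and
$Y_{t-d+1}^t$, the memory is at most $\lceil\max(d,\log K)\rceil$.
\item Suppose $Y_t=FY_{t-1}+\varepsilon_t$ in $\mathbb R^p$, with independent
standard Gaussian innovations and $\|F\|_{\mathrm{op}}\le1$. With
$S_t=Y_{t-d+1}^t$, the memory is at most $2\max(d,p)$.
\end{enumerate}
\end{proposition}

The first two cases allow time-varying, periodic and reducible dynamics. In the
second, the risk is conditional on the hidden past as well as the observed one.
The third includes unit roots. In each case the forecasters may be arbitrary
functions of $d$ lags, such as neural networks or kernel machines, and need not
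be well specified.

To choose among $M$ model classes, fit each one, evaluate \eqref{eq:emp} for it
at confidence level $\delta/M$, and minimize training error plus this penalty.
By the union bound, with probability at least $1-\delta$ the minimized value
bounds the conditional risk of the chosen forecaster.

\subsection{Conclusion}

Ordinary Rademacher complexity controls conditional risk without mixing, at a
price set by the memory of the source, and $\Psi$ is the exact order of the
resulting guarantee. The bound on the memory is an assumption, which we do not
estimate. It must also account for whatever the forecasters retain, so the
results can be vacuous for forecasters that use the entire past. It remains open
whether a similar theorem holds with the information between observed past and
observed future in place of the information between states.

\begin{thebibliography}{99}\small
\bibitem[Bartlett and Mendelson(2002)]{BM} Bartlett, P.~L., and Mendelson, S.
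(2002), ``Rademacher and Gaussian complexities: Risk bounds and structural
results,'' \emph{Journal of Machine Learning Research}, 3, 463--482.
\bibitem[Bertail and Portier(2019)]{BP} Bertail, P., and Portier, F. (2019),
``Rademacher complexity for Markov chains: Applications to kernel smoothing and
Metropolis--Hastings,'' \emph{Bernoulli}, 25. arXiv:1806.02107.
\bibitem[Bialek et~al.(2001)]{BNT} Bialek, W., Nemenman, I., and Tishby, N.
(2001), ``Predictability, complexity, and learning,'' \emph{Neural Computation},
13, 2409--2463.
\bibitem[Blanchard et~al.(2026)]{BSR} Blanchard, M., Shetty, A., and Rakhlin, A.
(2026), ``Characterizing online and private learnability under distributional
constraints via generalized smoothness,'' arXiv:2602.20585.
\bibitem[Block et~al.(2022)]{BDGR} Block, A., Dagan, Y., Golowich, N., and
Rakhlin, A. (2022), ``Smoothed online learning is as easy as statistical
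learning,'' \emph{COLT}. arXiv:2202.04690.
\bibitem[Bou-Rabee and de~la Pe\~na(2025)]{BD} Bou-Rabee, N., and de~la Pe\~na,
V.~H. (2025), ``Decoupling for Markov chains,'' arXiv:2512.19351.
\bibitem[Foster et~al.(2017)]{FRS} Foster, D.~J., Rakhlin, A., and Sridharan, K.
(2017), ``ZigZag: A new approach to adaptive online learning,'' \emph{COLT}.
arXiv:1704.04010.
\bibitem[Haghtalab et~al.(2021)]{HRS} Haghtalab, N., Roughgarden, T., and
Shetty, A. (2021), ``Smoothed analysis with adaptive adversaries,'' \emph{FOCS}.
\bibitem[H\"anninen(2018)]{Han} H\"anninen, T.~S. (2018), ``Equivalence of sparse
and Carleson coefficients for general sets,'' \emph{Arkiv f\"or Matematik}, 56,
333--339.
\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J., and Shiryaev, A.~N. (2003),
\emph{Limit Theorems for Stochastic Processes}, second edn., Springer.
\bibitem[Kuznetsov and Mohri(2015)]{KM15} Kuznetsov, V., and Mohri, M. (2015),
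``Learning theory and algorithms for forecasting non-stationary time series,''
\emph{NIPS 28}, 541--549.
\bibitem[Kuznetsov and Mohri(2017)]{KM17} Kuznetsov, V., and Mohri, M. (2017),
``Generalization bounds for non-stationary mixing processes,'' \emph{Machine
Learning}, 106, 93--117.
\bibitem[Littlestone(1988)]{Lit} Littlestone, N. (1988), ``Learning quickly when
irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine
Learning}, 2, 285--318.
\bibitem[Maurer(2016)]{Mau} Maurer, A. (2016), ``A vector-contraction inequality
for Rademacher complexities,'' \emph{ALT}. arXiv:1605.00251.
\bibitem[McDiarmid(1989)]{McD} McDiarmid, C. (1989), ``On the method of bounded
differences,'' in \emph{Surveys in Combinatorics}, 148--188, Cambridge University
Press.
\bibitem[McDonald and Shalizi(2011)]{MS} McDonald, D.~J., and Shalizi, C.~R.
(2011), ``Rademacher complexity of stationary sequences,'' arXiv:1106.0730,
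revised version.
\bibitem[Mohri and Rostamizadeh(2009)]{MR} Mohri, M., and Rostamizadeh, A.
(2009), ``Rademacher complexity bounds for non-i.i.d.\ processes,'' \emph{NIPS
21}, 1097--1104.
\bibitem[Nisan(1992)]{Nis} Nisan, N. (1992), ``Pseudorandom generators for
space-bounded computation,'' \emph{Combinatorica}, 12, 449--461.
\bibitem[Rakhlin et~al.(2011)]{RST11} Rakhlin, A., Sridharan, K., and Tewari, A.
(2011), ``Online learning: Stochastic and constrained adversaries,'' \emph{NIPS
24}, 1764--1772.
\bibitem[Rakhlin et~al.(2015)]{RST15} Rakhlin, A., Sridharan, K., and Tewari, A.
(2015), ``Sequential complexities and uniform martingale laws of large
numbers,'' \emph{Probability Theory and Related Fields}, 161, 111--153.
\bibitem[Rao(2025)]{Rao} Rao, S. (2025), ``Towards a Banach space Chernoff bound
for Markov chains via chaining arguments,'' arXiv:2508.02955.
\bibitem[Yu(1994)]{Yu} Yu, B. (1994), ``Rates of convergence for empirical
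processes of stationary mixing sequences,'' \emph{Annals of Probability}, 22,
94--116.
\end{thebibliography}

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Thm.~\ref{thm:emp}]
Fix $J$ and use the construction of Thm.~\ref{thm:main} with $y=y_J$ and
$m=m_J$. We may assume $m\le n$, since otherwise the bound exceeds one. The
inequality of \citet{McD} says that a function of independent variables with
bounded differences $c_B$ exceeds its mean by more than
$(y\sum_Bc_B^2/2)^{1/2}$ with probability at most $e^{-y}$. We apply it given
$\G$ to the windows of one family, of which there are at most
$\lceil n/(2m)\rceil\le n/m$.

By \eqref{eq:good}, changing one window changes $D$ by at most
$4\sqrt{\lambda|B|}$, so for $D$ we have $(\sum c_B^2)^{1/2}\le38\sqrt{mn}$. The
same change alters the first term of $\Phi$ by at most $2\sqrt{2\lambda|B|}$. It
alters the second by at most $\Lambda$, since it affects only the summand
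$h_{\tau_B}(X_{\tau_B})\in[0,1]$. So for $-\Phi$,
\[
\Big(\sum c_B^2\Big)^{1/2}\le\sqrt{8\lambda n}+\Lambda\sqrt{n/m}\le119\sqrt{mn}.
\]
By \eqref{eq:compare} and \eqref{eq:path}, outside an event of probability
$2e^{-y}$,
\[
D\le2\Phi+(38+238)\sqrt{mny/2}\le106\,mn\,\ERad(\Hc)+196\sqrt{mny}.
\]
Markov's inequality also gives
\[
\P\Big(\sum N>n2^{-J/2}\Big)\le6J2^{J/2}e^{-y},\qquad\P(\bar V>30m)\le e^{-y}.
\]
Substitute these bounds in \eqref{eq:total} and use $1+2\sqrt{30}<12$. The $J$th
bound in \eqref{eq:emp} then fails with probability at most
\[
(4J+6J2^{J/2}+1)e^{-y}\le11J(\sqrt2e^{-3})^J\delta .
\]
These probabilities sum over $J\ge1$ to less than $\delta$. The last assertion
follows from $y_J\le m_J$, choosing $J=\lceil2l\rceil$ with $l$ computed from the
displayed arguments of $\Psi$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The chain descends a binary tree, as in the standard lower bounds of online
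learning \citep{Lit}. We spread the descent over many time scales so that little
information is transmitted at any one of them.

\emph{Parameters.} Suppose first that $br\le1$. Set
\[
\kappa=\lfloor\tfrac13\log_2(1/(br))\rfloor,\qquad
a=\lceil(b+\kappa)/2\rceil,\qquad q=2^{-\kappa-2}.
\]
Let $J\ge1$ be the least integer for which $T=2^Ja$ satisfies $3q/T\le r$. As
$a\le b2^\kappa$, we have $2^J\ge3q/(ar)\ge\frac342^\kappa$, so
$J\ge\max(1,\kappa)$. If $J>1$, minimality gives $q/T>r/6$. If $J=1$, then
$\kappa\le1$, $q\ge1/8$ and $T\le3b\le3/r$. In either case $q/T\ge r/24$, and
hence $T\le6/r\le n/2$.

\emph{The chain.} Time is divided into epochs with positions $0,\dots,T-1$,
labelled cyclically by $n+1$ labels. Choose $a$ integers $i$ from each of the $J$
intervals
\[
(0,a]\qquad\text{and}\qquad(2^{j-1}a,2^ja],\quad1\le j<J,
\]
and call the positions $T-i$ \emph{decisions}. All decisions are at least $T/2$.
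The state consists of a clock (label and position), a flag and a binary word.
At position zero the word is erased and the flag is redrawn, making the epoch
\emph{active} with probability $q$. At each decision of an active epoch, a fair
bit is appended to the word. The chain is irreducible on its reachable states,
so its stationary version is ergodic. Its clock is uniform.

\emph{Memory.} Condition on the clock and consider the times $s$, $t=s+k$ and
$v=s+2k$, for any $k\ge1$. There are three cases.
\begin{itemize}
\item If $t$ and $v$ lie in different epochs, then $G_{s,k}=1$.
\item If they share an epoch that began after $s$, the position of $t$ is less
than $T/2$. Only the flag has been drawn, so $G_{s,k}$ is the reciprocal of the
probability of its value, and has mean $2$.
\item If all three share an epoch, let $t$ have position $T-x$. Then $x>k$, so
the decisions in $(s,t]$ have $i\in[x,2x)$. This range meets at most two of our
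intervals and so contains at most $2a$ decisions. The mean of $G_{s,k}$ is at
most $1+q4^a\le1+2^{b-1}$.
\end{itemize}
In every case the mean is at most $e^b$.

\emph{The class.} A function $h$ is specified by one target word of length $Ja$
for each label. It equals one when the chain is at a decision of an active epoch
and the stored word differs from the corresponding prefix of that epoch's target
in exactly its last bit. Otherwise it is zero. Each $h$ is nonzero at most once
in each active epoch, and never in an inactive one. The expected number of
active epochs meeting $\{1,\dots,n\}$ is $q(1+(n-1)/T)\le3qn/(2T)$. Hence
$\Rad(\Hc)\le3q/T\le r$.

The observed epochs have distinct labels, so we may choose targets extending all
the observed words. The resulting $h$ has training error zero, yet its
conditional loss is $1/2$ at every active decision. By stationarity,
\[
\E\Gamma_n^+\ge\frac{qJa}{2T}\ge\frac{r(1+\kappa)(b+\kappa)}{192}\ge c\,\Psi(b,r),
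\]
where the last step uses $l\le5(1+\kappa)$.

If $br>1$, apply this construction with $b'=\lfloor1/r\rfloor<b$. Its memory is
at most $b$, and $\Psi(b',r)\ge b'r\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:energy}]
Let $\pi_t=\Law(S_v\mid\F_t)=\Law(S_v\mid S_t)$, and let $f_{s+k}$ be a jointly
measurable density of $\pi_{s+k}$ with respect to $\pi_s$. Then
$f_t(z)=\E[f_{s+k}(z)\mid\F_t]$ is a density of $\pi_t$ for $s\le t\le s+k$. A
nonnegative martingale stays at zero once it reaches zero, so Fubini's theorem
gives $\pi_t\ll\pi_{t-1}$ almost surely. By Bayes' rule $Q_t\ll P_t$, with
$L_t(X_t)=f_t(S_v)/f_{t-1}(S_v)>0$ almost surely. Thus
$\prod_tL_t(X_t)=G_{s,k}$.

Put $\gamma=1/20$. For $x\ge0$, both $\sqrt x\,u(x)^2$ and $(1-x)_+^2$ are at
most $4(1-\sqrt x)^2$. Also $e^{\gamma u^2}\le1+(e^\gamma-1)u^2$ for $|u|\le1$,
and $4(e^\gamma-1+\gamma)<1/2$. Therefore
\[
\sqrt x\,e^{\gamma u(x)^2}+\gamma(1-x)_+^2
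\le\sqrt x+\tfrac12(1-\sqrt x)^2=\frac{1+x}2 .
\]
Set $x=L_t$ and integrate against $P_t$ to get
\[
\E\big[L_t(X_t)^{-1/2}e^{\gamma u(L_t(X_t))^2}\mid\F_{t-1},S_v\big]
\le1-\gamma\int(1-L_t)_+^2\,dP_t
\le\exp\Big(-\gamma\int(1-L_t)_+^2\,dP_t\Big).
\]
The last integral is determined by $\F_{t-1}$ and $S_v$, so iterating gives
$\E[e^{V/20}G_{s,k}^{-1/2}]\le1$. By H\"older's inequality,
\[
\E e^{V/30}\le\big(\E[e^{V/20}G_{s,k}^{-1/2}]\big)^{2/3}(\E G_{s,k})^{1/3}
\le e^{b/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:select}]
Let $\alpha_t(\cdot)\in[0,4]$ be an $\mathcal E_{t-1}$-measurable density of
$\E[\,|\mu_t|\mid\mathcal E_{t-1}]$ with respect to $Q_t$, and put
$a_t=\alpha_t(X_t)/(\lambda+4)$. Then
\begin{equation}\label{eq:a}
\E[a_t\phi(X_t)\mid\mathcal E_{t-1}]
=\E[\,|\mu_t|\phi\mid\mathcal E_{t-1}]/(\lambda+4).
\end{equation}
Taking $\phi=1$ at the times after $t$ shows that
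$a_t+\E[\sum_{i>t}a_i\mid\mathcal E_t]\le1$. For $t=k,k-1,\dots,1$ define
\[
\rho_t=1-\sum_{i>t}\theta_i,\qquad
\theta_t=\frac{a_t\rho_t}{\E[\rho_t\mid\mathcal E_t]},
\]
with $0/0=0$. Suppose inductively that $\rho_t\ge0$ and that
$\E[\theta_i\mid\mathcal E_i]=a_i$ for $i>t$. Then
\[
\E[\rho_t\mid\mathcal E_t]=1-\E\Big[\sum_{i>t}a_i\;\Big|\;\mathcal E_t\Big]\ge a_t .
\]
It follows that $0\le\theta_t\le\rho_t$ and $\E[\theta_t\mid\mathcal E_t]=a_t$,
which continues the induction. Hence $\sum_t\theta_t\le1$, and \eqref{eq:a} gives
the stated identity.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:examples}]
Suppose $\Law(S_{s+2k}\mid S_{s+k})$ has a density $f\le M$ relative to a fixed
probability measure $\pi$, and let $\bar f=\E[f\mid S_s]$. Then
\[
\E G_{s,k}=\E\int_{\{\bar f>0\}}\frac{f^2}{\bar f}\,d\pi
\le M\,\E\int_{\{\bar f>0\}}\frac f{\bar f}\,d\pi\le M .
\]
Let $k\ge d$. In the first case this applies with the product measure and
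$M=K^d$. In the second, the conditional law is one of $K$ measures, so it applies
with their average and $M=K$.

In the third case let $k\ge2d$ and $k'=k-d+1$, so that $k'+k\le3k'$. The two laws
in Definition~\ref{def:memory} differ only through the oldest coordinate of
$S_{s+2k}$. It is Gaussian with covariance $\Sigma_{k'}$ or $\Sigma_{k'+k}$
respectively, where $\Sigma_j=\sum_{i=0}^{j-1}F^i(F^i)^\top$. A Gaussian integral
gives $\E G_{s,k}=\det\Sigma_{k'+k}/\det\Sigma_{k'}$. Since $FF^\top\preceq I$,
the summands of $\Sigma_j$ decrease in the positive semidefinite order. So
$\Sigma_{k'+k}\preceq3\Sigma_{k'}$, and $\E G_{s,k}\le3^p\le e^{2p}$.
\end{proof}

\end{document}
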